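\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hd}{\hat d}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Recovering a manifold from full ordinal information\\ at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ random points of an unknown closed Riemannian manifold of dimension $k\geq 2$, suppose that only the order of their pairwise distances is known. If the metric and the unknown sampling density are smooth, we recover the manifold, up to scale, with Gromov-Hausdorff error $n^{-7/2+\eta}$ for any $\eta>0$. The previous bound was $n^{-1/k}$ up to logarithms. We show that the exponent $7/2$ is optimal in every dimension. For the distances between the sample points the optimal exponent is only $3$, so the space is recovered more accurately than the points.
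\end{abstract}

\section{Introduction}

Suppose that the distances between $n$ objects cannot be measured, but can be ranked. Non-metric multidimensional scaling, which goes back to Shepard \cite{Sh62} and Kruskal \cite{Kr}, looks for a configuration of points that reproduces the ranking. It rests on the observation that such a ranking leaves very little freedom to the geometry \cite{Sh66}. We determine how little, when the space containing the objects is itself unknown.

\subsection{Previous results in Euclidean space}

For points filling a domain of $\mathbb{R}^k$, Kleindessner and von Luxburg \cite{KL} proved that the ranking asymptotically determines the points up to a similarity. Arias-Castro \cite{AC} bounded the error by a multiple of the Hausdorff distance between the sample and the domain, which is of order $(\log n/n)^{1/k}$ for a random sample.

Ellenberg and Jain \cite{EJ} suggested, on the basis of experiments with triplet comparisons, that the true exponent for random points does not depend on $k$. In these works, as in the study of the sphere in \cite{CA}, the space is known and the unknowns are the positions.

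\subsection{Non Euclidean setting}

Le Gouic \cite{LG} made the space the unknown. He showed that a geodesic metric $d$ on a space $E$ is determined, up to a constant factor, by
\[
D_d(w,x,y,z)=\one_{d(w,x)\leq d(y,z)};
\]
see \cite{BK} for an earlier result of this kind. From the restriction of $D_d$ to $n$ random points of a $k$-dimensional space, he built an estimate of $(E,d)$ with Gromov-Hausdorff error $O((\log n/n)^{1/k}\log n)$. To our knowledge this is the best published bound for the problem.

A neighbouring literature recovers manifolds from noisy numerical distances \cite{FILN}, possibly distorted by an unknown monotone function \cite{FMR,HJM}. There too the exponents deteriorate with $k$. For instance, Huang, Jiradilok and Mossel \cite{HJM} estimate the distances between sample points with error $n^{-2/(k+5)}$ up to logarithms.

We prove that for smooth Riemannian manifolds of any dimension $k\geq2$, the minimax error in Le Gouic's problem is
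\[
n^{-7/2+o(1)}.
\]
The exponent has a simple interpretation. A point takes part in about $n^3$ comparisons, which locate it up to $n^{-3}$. About $n$ of all the $n^4$ comparisons are decided by a margin as small as $n^{-3}$. Each of these acts as a measurement of the metric with noise $n^{-3}$, and averaging them gains a factor $\sqrt n$. The main difficulty is that the errors on the positions are much larger than the accuracy we aim for, so they have to cancel.

\subsection{Plan of the paper}

Section \ref{sec:lower} exhibits metrics that the ordinal information on $n$ points cannot tell apart. Section \ref{sec:upper} constructs the estimator and states the main result. Minimax rates are deduced in Section \ref{sec:stat}, and the remaining proofs are in Section \ref{sec:proofs}.

\section{Indistinguishable metrics}\label{sec:lower}

Throughout, $k\geq2$. The \emph{ordinal data} of points $X_1,\dots,X_n$ is the array $(D_d(X_i,X_j,X_u,X_v))_{i,j,u,v}$. An estimator is a possibly randomized function of this array.

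\begin{definition}
For $\theta\in[0,1]$, let $T_\theta$ be the torus $\mathbb{R}^k/\mathbb{Z}^k$ with the flat metric $(1+\theta)^2dx_1^2+dx_2^2+\dots+dx_k^2$. Let $P_\theta^n$ be the law of the ordinal data of $n$ independent uniform points of $T_\theta$.
\end{definition}

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is $C=C(k,\eta)$ such that
\[
\|P_\theta^n-P_0^n\|_{TV}\leq C\,\theta\, n^{7/2+\eta}.
\]
\end{theorem}

Keeping the points fixed while $\theta$ varies only gives the bound $C\theta n^4$. We instead move the points, so as to preserve the comparisons that are close to a tie. Repairing one comparison disturbs others, which are repaired in turn.

\begin{proof}
Fix $\theta$, and take distances and gradients in $T_\theta$. The function $d(x,y)$ is smooth unless $x-y$ belongs to the set $\Sigma$ formed by the origin and the faces of $[-1/2,1/2]^k$. For a uniform point $X$, all $t,t'\geq0$ and all $0<\kappa,\tau\leq1$,
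\begin{align}
\PP(|d(X,x)-t|\leq\kappa)&\leq C\kappa,\label{eq:ann1}\\
\PP(|d(X,x)-t|\leq\kappa,\ |d(X,y)-t'|\leq\tau)&\leq C\kappa\sqrt{\tau/d(x,y)}.\label{eq:ann2}
\end{align}
For \eqref{eq:ann2}, lift to $\mathbb{R}^k$. On a sphere centered at $x$, the second condition confines $X$ to boundedly many slabs of width $C\tau/d(x,y)$. A slab of width $w$ cuts an area at most $C\sqrt w$ out of a sphere of bounded radius.

\medskip\noindent{\bf First step: moving the points.}
A \emph{comparison} $\alpha$ is a set of two distinct pairs $\{i,j\},\{u,v\}$ of indices. Put $F_\alpha=d(X_i,X_j)-d(X_u,X_v)$, with an arbitrary choice of sign. Call $\alpha$ \emph{full} if its four indices are distinct. There are $O(n^3)$ other comparisons. By \eqref{eq:ann1}, $\PP(|F_\alpha|\leq\kappa)\leq C\kappa$ for all $\alpha$.

Almost surely, the indicator of an event depending on the data is a function of the bits $\one_{F_\alpha>0}$. Its multilinear extension has partial derivatives bounded by $1$ on the unit cube. Replace each bit in this extension by $J(F_\alpha)$, where $J$ increases smoothly from $0$ to $1$ on $[-\kappa,\kappa]$ with $J'\leq1/\kappa$. We obtain a Lipschitz function $H$ of $(\theta,X_1,\dots,X_n)$ with values in $[0,1]$.

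For any smooth vector field $V$ on $T_\theta^n$ we have $\E[VH]=-\E[H\dv V]$. Hence
\begin{equation}\label{eq:transport}
|\partial_\theta\E H|\leq\E|\dv V|+\sum_\beta\frac1\kappa\E\big[\one_{|F_\beta|\leq\kappa}\,|e_\beta|\big],
\qquad e_\beta=\partial_\theta F_\beta+VF_\beta.
\end{equation}
We will bound the right-hand side by $Cn^{7/2+\eta}$, uniformly in $\theta$ and in small $\kappa$. Integrating in $\theta$ and letting $\kappa\to0$ then proves the theorem.

\medskip\noindent{\bf Second step: the vector field.}
Set $\tau=n^{-3-\eta}$ and $L=\lceil1/\eta\rceil$, and let $\kappa<\tau/2$. For a full comparison put
\[
c_\alpha=\chi_0(F_\alpha/\tau)\,\zeta(X_i-X_j)\,\zeta(X_u-X_v).
\]
Here $\chi_0$ and $\zeta$ are smooth with values in $[0,1]$. The function $\chi_0$ equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. The function $\zeta$ vanishes within $1/n$ of $\Sigma$, equals $1$ beyond $2/n$, and satisfies $|\nabla\zeta|\leq Cn$.

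A \emph{chain} is a sequence $\pi=(\alpha_1,\dots,\alpha_l)$ of full comparisons, with $l\leq L$, of the following form. Let $v_1$ be the least index of $\alpha_1$. For $j\geq2$, we require that $\alpha_j$ shares exactly the index $v_{j-1}$ with $\alpha_1,\dots,\alpha_{j-1}$, and we let $v_j$ be the least of its three other indices. The chain is \emph{active} if $|F_{\alpha_j}|\leq\tau$ for all $j$. Writing $\nabla_v$ for the gradient in $X_v$, set
\[
V_\pi=(-1)^l\,\partial_\theta F_{\alpha_1}\prod_{j\leq l}c_{\alpha_j}\prod_{j<l}\langle\nabla_{v_j}F_{\alpha_j},\nabla_{v_j}F_{\alpha_{j+1}}\rangle\ \nabla_{v_l}F_{\alpha_l},
\qquad V=\sum_\pi V_\pi.
\]
All the gradients in this formula are unit vectors. The field $V_\pi$ is smooth, moves only $X_{v_l}$, and vanishes unless $\pi$ is active. It satisfies $|V_\pi|\leq C$ and $|\dv V_\pi|\leq C/\tau$.

We use the following counting rule. Fix the points indexed by a set $I$ of bounded size. Consider lists of boundedly many full comparisons, with a prescribed pattern of coincidences among their indices and those of $I$. An index of a comparison is \emph{new} if it occurs neither in $I$ nor earlier in the list. The expected number of such lists with all $|F_\alpha|\leq\tau$ is at most a constant times a product, in which a comparison with $i\geq1$ new indices contributes $n^i\tau$ and the others contribute $1$. Indeed, drop the conditions on the comparisons with no new index, and apply \eqref{eq:ann1} to the others from last to first. Note that
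\[
n^4\tau\leq n,\qquad n^3\tau=n^{-\eta},\qquad n\tau\leq n^2\tau\leq1/n.
\]

Each $\dv V_\pi$ has mean zero, and chains with disjoint indices give independent terms. The comparisons of two chains with a common index can be listed so that only the first has four new indices. Therefore $\E(\dv V)^2\leq Cn/\tau^2$, and
\[
\E|\dv V|\leq Cn^{7/2+\eta}.
\]

\noindent{\bf Third step: the residuals.}
Let $\E_\beta$ be the expectation given the points of $\beta$. By the counting rule, the $\E_\beta$-mean number of active chains meeting $\beta$ is bounded, so $\E_\beta|e_\beta|\leq C$. The comparisons that are not full thus contribute $O(n^3)$ to \eqref{eq:transport}.

Let $\beta$ be full. Only the chains whose index $v_l$ belongs to $\beta$ contribute to $VF_\beta$. They are of three types:
\begin{enumerate}
\item $\alpha_l=\beta$;
\item the chain shares only $v_l$ with $\beta$;
\item $\alpha_l\neq\beta$, and the chain shares at least two indices with $\beta$.
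\end{enumerate}
The chains of type 1 are $(\beta)$ and the extensions $(\pi,\beta)$ of the chains $\pi$ of type 2 with length less than $L$. By construction,
\[
V_{(\beta)}F_\beta=-c_\beta\,\partial_\theta F_\beta,\qquad V_{(\pi,\beta)}F_\beta=-c_\beta\,V_\pi F_\beta.
\]
Together with $\partial_\theta F_\beta$, all these chains therefore contribute at most $C(1-c_\beta)$ to $\E_\beta|e_\beta|$. The chains of type 2 and length $L$, listed backwards, contribute at most $Cn^{-\eta L}\leq C/n$.

For type 3 there are three cases.
\begin{itemize}
\item Some $\alpha_j$ has two or three indices in $\beta$. List it first, and then the others so that each meets an earlier one. The contribution is at most $C/n$.
\item Every $\alpha_j$ has at most one index in $\beta$. List the chain backwards. Take an index of $\beta$ other than $v_l$ that occurs in the chain, and the largest $j$ such that $\alpha_j$ contains it. Then $\alpha_j$ has exactly two new indices, and the contribution is again at most $C/n$.
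\item Some $\alpha_j$ has the same indices as $\beta$. It contains $v_l$, so $j=l$, and $\alpha_l$ is one of the two other comparisons $\beta'$ on these four indices.
\end{itemize}
Consequently,
\[
\E_\beta|e_\beta|\leq C\Big(\frac1n+(1-c_\beta)+\sum_{\beta'}\one_{|F_{\beta'}|\leq\tau}\Big).
\]
Multiply by $\kappa^{-1}\one_{|F_\beta|\leq\kappa}$ and integrate. The second term vanishes unless the difference of one pair of $\beta$ is within $2/n$ of $\Sigma$. Applying \eqref{eq:ann1} to the other pair, it gives $O(1/n)$. The third gives $O(\sqrt\tau)=O(1/n)$, by \eqref{eq:ann2} and since $\E\,d(X_1,X_2)^{-1/2}\leq C$. So the full comparisons also contribute $O(n^3)$ to \eqref{eq:transport}.
\end{proof}

\section{Construction of an estimate of the manifold}\label{sec:upper}

We now show that the limit set by Theorem \ref{thm:lower} is attained when the topology, the metric and the sampling density are all unknown. Since the data do not see the scale, we normalize the diameter.

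\begin{definition}
Let $A=(A_j)_{j\geq0}$ be positive numbers. The class $\mathcal M(k,A)$ consists of the closed connected Riemannian $k$-manifolds $(E,g)$ of diameter $1$, endowed with a probability measure $\mu=\rho\vol_g$, such that
\[
\operatorname{inj}(E,g)\geq1/A_0,\qquad|\nabla^j\mathrm{Rm}|\leq A_j,\qquad|\nabla^j\log\rho|\leq A_j\qquad(j\geq0).
\]
Here $\operatorname{inj}$ is the injectivity radius and $\mathrm{Rm}$ the curvature tensor. We observe the ordinal data, for the geodesic distance $d=d_g$, of $n$ independent points with law $\mu$.
\end{definition}

The estimator proceeds in a bounded number of rounds. \emph{Constants} may depend on $k$, $A$, the exponents in the statements and the number of the round, but not on $n$ or on the member of the class.

A closed connected Riemannian manifold is \emph{tame} if its diameter, the inverse of its injectivity radius and each $|\nabla^j\mathrm{Rm}|$ are bounded by constants. A function, tensor or map is \emph{tame} if each of its $C^j$ norms is bounded by a constant. A second metric on a tame manifold is called tame if it is so in both senses. When the estimator searches among tame objects, it uses the constants that the proof provides for the corresponding true object.

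Given tame metrics, let $r>0$ be a constant so small that $10r$ is less than their injectivity radii and their squared distance functions are tame up to distance $10r$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $[r,4r]$ and equal to $1$ on $[2r,3r]$. Finally set $s=k+2$. The Sobolev space $H^s$ of a tame $k$-manifold $N$, or of $N\times N$, then embeds in $C^1$.

\subsection{Main result}

Split the sample into a bounded number of disjoint blocks, each of $m\asymp n$ points.

\begin{definition}[Reconstruction]
A \emph{reconstruction} built from some of the blocks is a Riemannian manifold $(N,h)$ together with a \emph{placement rule}. The rule assigns a point $Y\in N$ to any further point $X\in E$, using only independent randomness and the comparisons among $X$ and these blocks.
\end{definition}

The initial reconstruction uses one block $X_1,\dots,X_m$. Choose any manifold $(N,h)$ of the class and any $n^{-1/(2k)}$-dense points $Y_1,\dots,Y_m$ of $N$ having the same ordinal data as the block. A further point is placed at $Y_i$, where $X_i$ is its nearest neighbour in the block.

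\begin{definition}[Refinement at scale $\eps$]\label{def:round}
Start from a reconstruction $(N,h)$. Write $\hd=d_h$, and let $\nabla_1\hd,\nabla_2\hd$ be its gradients in the two variables. Exponential maps, norms and volumes are those of $h$. Eight new blocks are used.
\begin{enumerate}
\item \emph{Blurring.} Replace each placement $Y$ by $\exp_Y(\eps W)$, where $W$ is drawn uniformly from the unit ball of $T_YN$, independently for each point.

\item \emph{Density.} Place one block. Among probability densities with tame logarithm, let $\hat\rho$ be the closest in $H^{-s}$ to the empirical measure of the placements. Let $\gamma$ be the density on $[r,4r]$ of $\hd$ under $\hat\rho\otimes\hat\rho$. For four points $X_i$ with placements $Y_i$, set
\[
Z=\one_{d(X_3,X_4)\leq d(X_1,X_2)}-\one_{\hd(Y_3,Y_4)\leq\hd(Y_1,Y_2)},
\qquad R=\frac{\chi}{\gamma}\big(\hd(Y_1,Y_2)\big)\,Z.
\]

\item \emph{Positions.} Place three blocks. A further point $X_1$, placed at $Y_1$, receives the new placement $Y_1^+=\exp_{Y_1}T$, where
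\[
T=\Gamma(Y_1)^{-1}\frac1{m^3}\sum R\,\nabla_1\hd(Y_1,Y_2),\qquad
\Gamma(y)=\int\big(\chi(\hd)\,\nabla_1\hd\otimes\nabla_1\hd\big)(y,z)\,\hat\rho(z)\,dz.
\]
In the sum, each of $X_2,X_3,X_4$ runs through its own block.

\item \emph{Metric.} Place four blocks with the new rule, and blur these placements as in the first step. With each of the four points running through its own block, define a distribution on $N\times N$ by
\[
S(f)=\frac1{m^4}\sum R\,f(Y_1,Y_2).
\]
Among tame metrics $h^+$ with $|h^+-h|\leq\sqrt\eps$, and tame functions $\varphi^+$ on $[r,4r]$ with $|\varphi^+|\leq\sqrt\eps$, choose a pair minimizing
\[
\big\|S-\chi(\hd)\big(d_{h^+}-\hd-\varphi^+(\hd)\big)\,\hat\rho\otimes\hat\rho\big\|_{H^{-s}}.
\]
\end{enumerate}
The refined reconstruction is $(N,h^+)$ with the rule $X\mapsto Y^+$.
\end{definition}

Minimizations are carried out up to $n^{-4}$ over countable dense sets, which makes them measurable. If some step is impossible, the output is arbitrary.

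Intuitively, $Z$ records whether the current reconstruction gets a comparison wrong, and in which direction. It is nonzero with probability about $\eps$, so its averages have small variance. Its mean over $(X_3,X_4)$ is nearly linear in the error made on $d(X_1,X_2)$, as in dithered quantization \cite{GS}. A round is thus a Newton step on fresh data, in the manner of Le Cam's one-step estimators. The errors of the other points do bias $Y^+$, but by a smooth vector field. This is only a change of coordinates, and it does not affect the geometry.

\begin{theorem}\label{thm:main}
Let $\eta>0$. After a bounded number of refinements at suitable scales, and a rescaling to diameter $1$, one obtains a Riemannian manifold $(\hat E,\hat g)$ with the following property. For every $p$ and every member of $\mathcal M(k,A)$, with probability at least $1-Cn^{-p}$ there is a diffeomorphism $\Phi:E\to\hat E$ such that
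\[
\sup_E|\Phi^*\hat g-g|_g\leq n^{-7/2+\eta}.
\]
The constant $C$ depends only on $k,A,\eta$ and $p$.
\end{theorem}

The estimator depends on $k$, $A$ and $\eta$. We make no claim on its running time.

\begin{remark}
Some regularity is needed to go below $n^{-1/k}$. Glue to a flat torus, at one point, a ball of radius $n^{-1/k}$ carrying mass $1/n$. With probability bounded below the sample misses the ball. Yet all the points of the torus have the same eccentricity, whereas eccentricities in the new geodesic space differ by at least $n^{-1/k}$. So the two rescaled spaces are at Gromov-Hausdorff distance at least $cn^{-1/k}$.
\end{remark}

\section{Applications to statistics}\label{sec:stat}

Assume that $A_0$ is large enough, in terms of $k$, for $\mathcal M(k,A)$ to contain the tori $T_\theta$ rescaled to diameter $1$. Recall that the Gromov-Hausdorff distance $d_{GH}$ between two compact metric spaces is the infimum of the Hausdorff distances between isometric copies of them in a common space \cite{BBI}.

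\begin{corollary}\label{cor:minimax}
In every dimension $k\geq2$,
\[
\inf_{\hat E}\ \sup_{\mathcal M(k,A)}\ \E\,d_{GH}(\hat E,E)=n^{-7/2+o(1)},
\]
where the infimum is over all estimators whose values are compact metric spaces.
\end{corollary}

The distances between the observed points cannot be estimated that well.

\begin{proposition}\label{prop:points}
In every dimension $k\geq2$,
\[
\inf_{d_n}\ \sup_{\mathcal M(k,A)}\ \E\max_{i,j}|d_n(i,j)-d(X_i,X_j)|=n^{-3+o(1)},
\]
where the infimum is over all estimators of the distance matrix.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Main theorem \ref{thm:main}}

An event is \emph{overwhelming} if its complement has probability $O(n^{-p})$ for every $p$, uniformly over the class. We write $\xi\prec u$, or $\xi=O_\prec(u)$, if the event $|\xi|\leq n^\eta u$ is overwhelming for every $\eta>0$.

Normal coordinates give a tame manifold an atlas of bounded size with tame transition maps. The Sobolev inequalities therefore hold with uniform constants. Interpolating between $H^{-s}$ and a Sobolev space of high order gives
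\begin{equation}\label{eq:interp}
\|f\|_{C^j}\leq C_{j,\eta}\|f\|_{H^{-s}}^{1-\eta}\leq C'_{j,\eta}\|f\|_\infty^{1-\eta}\qquad\text{for tame }f,\ j\geq0,\ 0<\eta<1.
\end{equation}
We apply this to locally defined functions after multiplying them by a cutoff.

We use two known results.
\begin{itemize}
\item \emph{Le Gouic's bound} (the main theorem of \cite{LG}). Let a finite set be $u$-dense, with $u\leq1$, in a compact geodesic space of diameter $1$. A function of its ordinal data alone approximates all its pairwise distances within $Cu(1-\log u)$, where $C$ is universal.

\item \emph{Smoothing by spherical means} (\cite[Chapter XI, \S3]{St}, \cite[Chapter 6]{So}). On a closed Riemannian $k$-manifold, let $b(y,z)$ be smooth and let $t>0$ be less than the injectivity radius. The operator which maps $f$ to $y\mapsto\int_{\partial B(y,t)}b(y,z)f(z)\,dS(z)$ is bounded from $L^2$ to $H^{(k-1)/2}$. Its norm is controlled by finitely many derivatives of the data and a lower bound on the rotational curvature of the spheres. It is thus bounded by a constant when the manifold and $b$ are tame and $t\in[r/2,5r]$.
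\end{itemize}

The proof rests on four lemmas. The first is a standard type of statement in Cheeger-Gromov theory; see \cite{FIKLN} for related quantitative results.

\begin{lemma}\label{lem:align}
Let $(E,g)$ and $(N,h)$ be tame $k$-manifolds. Let $f:E\to N$ be a measurable map with $\eps$-dense image, which changes distances by at most $\eps$. If $\eps$ is less than some constant, there is a tame diffeomorphism $\Phi:E\to N$ with tame inverse, such that $d_h(\Phi,f)\leq C\eps$ and $|\Phi^*h-g|\leq C_\eta\eps^{1-\eta}$ for all $\eta\in(0,1)$.
\end{lemma}

\begin{lemma}\label{lem:ustat}
Let $H$ be a function of $q$ independent variables, with values in the unit ball of a separable Hilbert space. Suppose that the mean of $\|H\|$ over any one variable, the others being fixed, is at most $u$, where $m^{-q}\leq u\leq1$. Take $m$ independent copies of each variable, and let $\bar H$ be the average of $H$ over the $m^q$ resulting tuples. Then
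\[
\|\bar H-\E H\|\prec\sqrt{u/m^q}+u/\sqrt m.
\]
\end{lemma}

The third lemma is the main estimate. Its setting is the following, with $\eps=n^{-a}$ for some $a>0$.
\begin{itemize}
\item[(H)] On a tame manifold $(N,h)$, $g$ is a tame metric with $\|g-h\|_\infty\prec\eps$. We write $d=d_g$ and $\hd=d_h$. A random point $X$ has law $\mu=\rho\vol_h$, with $\log\rho$ tame. A random point $Y$ satisfies $\hd(X,Y)\leq2\eps$, and has density at most $C\eps^{-k}$ given $X$.
\end{itemize}
Take independent copies $(X_i,Y_i)$ of $(X,Y)$. Let $U_i=\exp_{Y_i}^{-1}X_i$ and $G(t)=\PP(d(X_3,X_4)\leq t)$. Polar coordinates show that $G$ is tame on $[r/3,6r]$, with $G'$ bounded below by a positive constant.

\begin{lemma}\label{lem:linear}
Under \textup{(H)}, there is a tame function $\varphi$ on $[r/2,5r]$, with $\|\varphi\|_\infty\prec\eps$, such that the following holds for $K=d-\hd-\varphi(\hd)$. Uniformly on the event $t:=\hd(Y_1,Y_2)\in[r,4r]$,
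\[
\E[Z\mid X_1,Y_1,X_2,Y_2]=G'(t)\big(K+\langle\nabla_1\hd,U_1\rangle+\langle\nabla_2\hd,U_2\rangle\big)+O_\prec(\eps^{3/2}),
\]
where $K$ and the gradients are evaluated at $(Y_1,Y_2)$. Moreover, the mean of $\chi(t)|Z|$ over any one of the four pairs $(X_i,Y_i)$ is $O_\prec(\eps)$, uniformly in the other three.
\end{lemma}

Say that a reconstruction has \emph{accuracy $(a,b)$} if the following event is overwhelming. The manifold $(N,h)$ is tame, and
\[
\|\lambda^2\Phi_*g-h\|_\infty\leq n^{-b},\qquad d_h(\Phi(X),Y)\leq n^{-a}.
\]
Here $X$ is an independent point with law $\mu$ and $Y$ is its placement. The map $\Phi:E\to N$ is a tame diffeomorphism with tame inverse, and $|\log\lambda|\leq C$. Both $\Phi$ and $\lambda$ may depend on the reconstruction and on $(E,g,\mu)$, but not on $(X,Y)$.

\begin{lemma}\label{lem:round}
Let $0<a<3$. The refinement at scale $\eps=n^{-a}$ of a reconstruction of accuracy $(a,a)$ has accuracy $(a',b')$ for all
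\[
a'<\min\Big(\frac{3a}2,\ a+\frac12,\ \frac{a+3}2\Big),\qquad b'<\min\Big(\frac{3a}2,\ a+\frac12\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:align}]
Set
\[
Q(x,y)=\int_E\chi(d_g(x,z))\big(d_h(y,f(z))-d_g(x,z)\big)^2\,dz.
\]
For each $x_0$, this function is tame on $B(x_0,r/4)\times B(f(x_0),r/4)$. At $y=f(x)$, its gradient in $y$ is $O(\eps)$ and its Hessian in $y$ is
\[
2\int_E\chi(d_g(x,z))\,(\nabla_1d_h\otimes\nabla_1d_h)(f(x),f(z))\,dz+O(\eps).
\]
This Hessian is bounded below by a positive constant. Indeed, for a unit vector $v$, some $f(z_0)$ is $\eps$-close to $\exp_{f(x)}(5rv/2)$. For $z$ in a ball of constant radius around $z_0$, we then have $\chi=1$ and $|\langle\nabla_1d_h,v\rangle|\geq1/2$.

So $Q(x,\cdot)$ is uniformly convex on a ball of constant radius around $f(x)$. It has a unique critical point $\Phi(x)$ in this ball, at distance $O(\eps)$ from $f(x)$. By the implicit function theorem, $\Phi$ is tame.

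Near the diagonal, the function $d_h(\Phi(x),\Phi(x'))^2-d_g(x,x')^2$ is tame and $O(\eps)$. Its Hessian in $x'$ at $x'=x$ is $2(\Phi^*h-g)$, so \eqref{eq:interp} gives the bound on this tensor. The differential of $\Phi$ is therefore uniformly invertible, and $\Phi$ is injective on balls of constant radius. Since $\Phi(x)=\Phi(x')$ forces $d_g(x,x')\leq C\eps$, the map $\Phi$ is injective. Its image is open and closed, so it is a diffeomorphism, and its inverse is tame.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ustat}]
For a tuple $\alpha$, let $\xi_\alpha=H_\alpha-\E H$. Then $\|\xi_\alpha\|\leq2$, and the mean of $\|\xi_\alpha\|$ over any one variable is at most $2u$. Expand
\[
\E\Big\|\sum_\alpha\xi_\alpha\Big\|^{2p}=\sum_{\alpha_1,\dots,\alpha_{2p}}\E\prod_{j=1}^p\langle\xi_{\alpha_{2j-1}},\xi_{\alpha_{2j}}\rangle.
\]
Join two of the $2p$ tuples if they share a variable. A term with an isolated tuple vanishes. The other terms have at most $p$ connected components, and are bounded by $\E\prod\|\xi_{\alpha_j}\|$.

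List each component so that every tuple after the first meets an earlier one. A tuple with no new variable can be chosen in $O(1)$ ways, and we bound its factor by $2$. Any other tuple can be chosen in $O(m^{q-1})$ ways, or $m^q$ ways if it is the first. Integrating from last to first, it gives a factor $2u$.

With $\Lambda=1+m^{q-1}u$, a component of size $c$ thus contributes at most $C_pm^qu\Lambda^{c-1}$. Since $m^qu\geq\Lambda/2$, the moment is at most $C_p(m^qu\Lambda)^p$. Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
We have $|d(X_i,X_j)-\hd(Y_i,Y_j)|\prec\eps$ uniformly. Hence $Z\neq0$ implies $|d(X_1,X_2)-d(X_3,X_4)|\prec\eps$. If also $\chi(t)\neq0$, then each $X_i$ lies in an annulus of radius at most $5r$ and width $O_\prec(\eps)$ determined by the three other points. This proves the last assertion.

Let $\hat G(t)=\PP(\hd(Y_3,Y_4)\leq t)$. Since $G$ is Lipschitz, $|\hat G-G|\prec\eps$ on $[r/2,5r]$. The law $\nu$ of $Y$ may oscillate at scale $\eps$, and the point is to show that $\hat G$ is nevertheless tame up to $O(\eps^{3/2})$.

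\medskip\noindent{\bf First step.}
By (H), the joint density of $(X,Y)$ is at most $C\eps^{-k}\one_{\hd\leq2\eps}$. So $\nu$ has a bounded density. Let $\sigma$ be the density of $\nu-\mu$. It is bounded and has integral zero, so there is $w\in H^2(N)$ with $\Delta w=\sigma$. In a chart, $\int|w(x+v)-w(x)|\,dx\leq C|v|\,\|\nabla w\|_{L^1}$. With the bound on the joint density, this gives
\[
\|\nabla w\|_{L^2}^2=\E[w(X)-w(Y)]\leq C\eps\|\nabla w\|_{L^1}\leq C\eps\|\nabla w\|_{L^2}.
\]
Thus $\|\nabla w\|_{L^2}\leq C\eps$, and
\[
\|\sigma\|_{H^{-1/2}}\leq\|\sigma\|_{L^2}^{1/2}\|\sigma\|_{H^{-1}}^{1/2}\leq C\sqrt\eps.
\]

\noindent{\bf Second step.}
With balls taken for $\hd$, expanding $\nu\otimes\nu$ gives
\[
\hat G(t)=\tilde G(t)+\int\sigma(y)\Big(\int_{B(y,t)}\sigma\Big)dy,
\qquad\tilde G(t)=\int\mu(B(y,t))\,(2\nu-\mu)(dy).
\]
The function $\tilde G$ is tame on $[r/2,5r]$, because $t\mapsto\mu(B(y,t))$ is tame uniformly in $y$.

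By the divergence theorem, $\int_{B(y,t)}\sigma$ is the flux of $\nabla w$ through $\partial B(y,t)$. Using a partition of unity, this is a sum of spherical means of the components of $\nabla w$, with tame weights. Since $k\geq2$, its $H^{1/2}$ norm in $y$ is at most $C\|\nabla w\|_{L^2}\leq C\eps$. By duality and the first step,
\[
|\hat G-\tilde G|\leq C\eps^{3/2}\quad\text{on }[r/2,5r].
\]
This use of the curvature of spheres is familiar from the distance problem of Falconer \cite{Fa}.

\medskip\noindent{\bf Third step.}
Put $\varphi=(\tilde G-G)/G'$, which is tame and $O_\prec(\eps)$. The conditional mean of $Z$ is
\[
G(d(X_1,X_2))-\hat G(t)=G'(t)\big(d(X_1,X_2)-t-\varphi(t)\big)+O_\prec(\eps^{3/2}).
\]
By \eqref{eq:interp}, $d-\hd$ is $O_\prec(\eps)$ in $C^1$ on $\{r\leq\hd\leq4r\}$. Taylor's formula then gives
\[
d(X_1,X_2)=d(Y_1,Y_2)+\langle\nabla_1\hd,U_1\rangle+\langle\nabla_2\hd,U_2\rangle+O_\prec(\eps^2),
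\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Set $\delta=\eps^{3/2}+\eps n^{-1/2}$. Each step is conditional on the blocks used before it, on the overwhelming event where the earlier conclusions hold.

Identify $E$ with $N$ through $\Phi$, and replace $g$ by $\lambda^2g$; this does not change the data. Whenever a placement is farther than $\eps$ from the true point before blurring, we redefine it to be the true point. This is done only in the analysis, and with overwhelming probability it affects none of the $O(n)$ points involved. After blurring, the pairs $(X_i,Y_i)$ of the new points are independent, have the same law, and satisfy (H).

\medskip\noindent{\bf First step: the density.}
We have $\|\nu-\mu\|_{H^{-s}}\leq C\eps$. By Lemma \ref{lem:ustat} with $q=u=1$, the empirical measure is within $O_\prec(n^{-1/2})$ of $\nu$ in $H^{-s}$. As $\rho$ is a candidate, \eqref{eq:interp} gives
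\[
\|\hat\rho-\rho\|_\infty\prec\eps+n^{-1/2}.
\]
The distribution function of $\hd$ under $\hat\rho\otimes\hat\rho$ is then within $O_\prec(\eps+n^{-1/2})$ of $G$ on $[r/2,5r]$. Both are tame, so $\gamma-G'$ obeys the same bound on $[r,4r]$. Lemma \ref{lem:linear} becomes
\begin{equation}\label{eq:R}
\E[R\mid X_1,Y_1,X_2,Y_2]=\chi(\hd)\big(K+\langle\nabla_1\hd,U_1\rangle+\langle\nabla_2\hd,U_2\rangle\big)+O_\prec(\delta).
\end{equation}

\noindent{\bf Second step: the positions.}
The tensor $\Gamma$ is tame and uniformly positive definite. Replacing $\hat\rho(z)\,dz$ by $\nu(dz)$ in its definition changes it by $O_\prec(\eps+n^{-1/2})$. Hence \eqref{eq:R} gives
\[
\E[T\mid X_1,Y_1]=U_1+V(Y_1)+O_\prec(\delta),
\]
where
\[
V(y)=\Gamma(y)^{-1}\,\E\Big[\Big(\chi(\hd)\big(K+\langle\nabla_2\hd,U_2\rangle\big)\nabla_1\hd\Big)(y,Y_2)\Big].
\]
For each value of $(Y_2,U_2)$, the expression under the expectation is tame in $y$ and is $O_\prec(\eps)$. So $V$ is a tame vector field, however irregular the law of $(Y_2,U_2)$ may be, and $\|V\|_{C^1}\prec\eps$ by \eqref{eq:interp}. Therefore $\Psi(x)=\exp_xV(x)$ is a tame diffeomorphism with tame inverse, which is $O_\prec(\eps)$-close to the identity in $C^1$.

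Let $\xi=T-\E[T\mid X_1,Y_1]$. Lemma \ref{lem:ustat} with $q=3$, and the last assertion of Lemma \ref{lem:linear}, give $|\xi|\prec\sqrt{\eps/n^3}+\eps n^{-1/2}$. In normal coordinates centered at $Y_1$, we have $Y_1^+=T$ and $\Psi(X_1)=U_1+V(Y_1)+O_\prec(\eps^2)$. Thus
\begin{equation}\label{eq:newpos}
Y_1^+=\Psi(X_1)+\xi+O_\prec(\delta),\qquad
\hd(Y_1^+,\Psi(X_1))\prec\delta+\sqrt{\eps/n^3}.
\end{equation}
Since $0<a<3$, the last bound is smaller than $\eps$ by a power of $n$.

\medskip\noindent{\bf Third step: the new errors cancel on average.}
Let $X'=\Psi(X_1)$. As before, redefine $Y_1^+$ to be $X'$ if they are more than $\eps$ apart. Let $Y'$ be the blurring of $Y_1^+$, and $U'=\exp_{Y'}^{-1}X'$. Write $\E_1$ for the expectation over $X_1$ and the randomness of its placements, the blocks being fixed. We claim that
\begin{equation}\label{eq:bias}
\sup_{\|\psi\|_{H^s}\leq1}\big|\E_1\langle\psi(Y'),U'\rangle\big|\prec\delta,
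\end{equation}
where $\psi$ ranges over vector fields.

In the coordinates above, $U'=-\xi-\eps W+O_\prec(\delta)$, where the blurring vector $W$ is centered given everything else. Also $\psi(Y')=\psi(Y_1)+O_\prec(\eps)$, uniformly in $\psi$. All these quantities are bounded, so the exceptional events are negligible under $\E_1$. Hence
\[
\E_1\langle\psi(Y'),U'\rangle=-\E_1\langle\psi(Y_1),\xi\rangle+O_\prec(\delta).
\]
The functional $\psi\mapsto\E_1\langle\psi(Y_1),\xi\rangle$ is the centered average, over the three blocks, of
\[
\psi\longmapsto\E_1\big[R\,\langle\psi(Y_1),\Gamma(Y_1)^{-1}\nabla_1\hd(Y_1,Y_2)\rangle\big].
\]
The norm of this functional in $H^{-s}$ is at most $C\,\E_1|R|$, which is $O_\prec(\eps)$ uniformly in the three other points. After normalization, Lemma \ref{lem:ustat} with $u=1$ bounds the centered average by $O_\prec(\eps n^{-1/2})$. This proves \eqref{eq:bias}.

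\medskip\noindent{\bf Fourth step: the distribution $S$.}
Push $g$ and $\mu$ forward by $\Psi$, and drop the primes. This changes $g$ and $\rho$ by $O_\prec(\eps)$ and leaves $G$ unchanged. So (H) and \eqref{eq:R} hold for the last four blocks, with new $\nu$, $\varphi$ and $K$.

By Lemma \ref{lem:ustat} with $q=4$, and because $\eps\geq n^{-3}$,
\[
\|S-\E S\|_{H^{-s}}\prec\sqrt{\eps/n^4}+\eps n^{-1/2}\leq2\delta.
\]
Let $\|f\|_{H^s}\leq1$, and compute $\E S(f)$ by \eqref{eq:R}. The term containing $U_1$ is $\E\langle\psi(Y_1),U_1\rangle$, with
\[
\psi(y)=\int\big(f\chi(\hd)\nabla_1\hd\big)(y,z)\,\nu(dz).
\]
As $\nu$ has a bounded density, $\|\psi\|_{H^s}\leq C$. By \eqref{eq:bias} this term is $O_\prec(\delta)$, and so is the term containing $U_2$.

The remaining term is the integral of $f\chi(\hd)K$ against $\nu\otimes\nu$. This function is $O_\prec(\eps)$ in $C^1$. We may therefore replace $\nu$ by $\mu$, and then by $\hat\rho\vol_h$, at a cost $O_\prec(\delta)$. Altogether,
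\begin{equation}\label{eq:S}
\big\|S-\chi(\hd)\big(d-\hd-\varphi(\hd)\big)\,\hat\rho\otimes\hat\rho\big\|_{H^{-s}}\prec\delta.
\end{equation}

\noindent{\bf Fifth step: the metric.}
With overwhelming probability $(g,\varphi)$ is a candidate, so $(h^+,\varphi^+)$ satisfies the analogue of \eqref{eq:S}. Subtract the two bounds and apply \eqref{eq:interp}. With $\omega=\varphi^+-\varphi$, we get
\[
d_{h^+}-d-\omega(\hd)=O_\prec(\delta)\quad\text{in }C^1\text{ on }\{2r\leq\hd\leq3r\}.
\]
On this set $\hd-d$ is $O_\prec(\eps)$ in $C^1$, and $\omega$ is $O_\prec(\sqrt\eps)$ in $C^2([2r,3r])$. Taking differentials in the first variable, we obtain
\[
\partial_1d_{h^+}=\lambda_+\,\partial_1d+O_\prec(\delta)\quad\text{on }\{d=5r/2\},\qquad\lambda_+=1+\omega'(5r/2).
\]
The left-hand side is a unit covector for $h^+$. As $y$ runs over the $d$-sphere of radius $5r/2$ around $x$, $\partial_1d(x,y)$ runs over all the unit covectors for $g$ at $x$. Hence
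\[
\|h^+-\lambda_+^2g\|_\infty\prec\delta.
\]
Together with \eqref{eq:newpos}, this is the stated accuracy, for the diffeomorphism $\Psi\circ\Phi$ and the factor $\lambda\lambda_+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume $\eta<1$ and let $u=n^{-1/(2k)}$. The space $E$ is covered by $O(\sqrt n)$ balls of radius $u/2$, each of mass at least $c/\sqrt n$. So the first block is $u$-dense with overwhelming probability. The initial reconstruction then exists, since the true configuration is a candidate.

Apply Le Gouic's bound to both configurations. They have the same ordinal data, so
\[
|d(X_i,X_j)-d_h(Y_i,Y_j)|\leq Cu\log n.
\]
The initial placement rule thus satisfies the hypotheses of Lemma \ref{lem:align} with $\eps=Cu\log n$. It has accuracy $(a_0,a_0)$ with $a_0=1/(3k)$.

The function $F(a)=\min(3a/2,\,a+1/2,\,(a+3)/2)$ is continuous, and $a<F(a)<3$ on $(0,3)$. Hence the sequence $a_{j+1}=(a_j+F(a_j))/2$ increases to $3$. By Lemma \ref{lem:round}, refining at scale $n^{-a_j}$ turns accuracy $(a_j,a_j)$ into accuracy $(a_{j+1},a_{j+1})$.

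After a number of rounds depending only on $k$ and $\eta$, we have $a_j>3-\eta/2$. One more round gives the accuracy
\begin{equation}\label{eq:final}
(3-\eta/2,\ 7/2-\eta/2).
\end{equation}
The diameter of $(N,h)$ is then $\lambda(1+O(n^{-7/2+\eta/2}))$. Rescaling it to $1$ proves the theorem.
\end{proof}

\subsection{Corollary \ref{cor:minimax}}

\begin{proof}
The map $\Phi$ of Theorem \ref{thm:main} changes distances by $O(n^{-7/2+\eta})$, and $d_{GH}(\hat E,E)\leq1$ on the exceptional event. Taking $p=4$ gives the upper bound.

Let $E_\theta$ be $T_\theta$ rescaled to diameter $1$, and let $\Delta_\theta=d_{GH}(E_0,E_\theta)$. For any $\eps>10\Delta_\theta$, there is a map from $E_0$ to $E_\theta$ as in Lemma \ref{lem:align}. That lemma shows that the lengths of the shortest non-contractible loops of the two tori differ by at most $C\Delta_\theta^{1-\eta}$. In $E_\theta$ this length is $2((1+\theta)^2+k-1)^{-1/2}$. Hence $\Delta_\theta\geq c\,\theta^{1/(1-\eta)}$.

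Take $\theta=n^{-7/2-2\eta}$. For large $n$, Theorem \ref{thm:lower} allows us to couple the data from $E_0$ and $E_\theta$ so that they coincide with probability at least $1/2$. On that event, the two errors of any estimator sum to at least $\Delta_\theta$. One of its two risks is therefore at least $\Delta_\theta/4$. As $\eta$ is arbitrary, the lower bound follows.
\end{proof}

\subsection{Proposition \ref{prop:points}}

\begin{proof}
For each pair $i\neq j$, build the reconstruction of Theorem \ref{thm:main} from the $n-2$ other points. Place $X_i$ and $X_j$, and set $d_n(i,j)=d_{\hat g}(Y_i,Y_j)$. By \eqref{eq:final} and a union bound, all the errors are at most $n^{-3+\eta}$ with overwhelming probability. They are always at most $1$, which gives the upper bound.

The lower bound is the perturbation argument used for triplets in \cite{EJ}. On $T_0$, translate $X_1$ by a fixed vector of length $u=cn^{-3}$. This preserves the law of the sample. The index $1$ occurs in $O(n^3)$ comparisons, so by \eqref{eq:ann1} the data change with probability at most $1/4$ if $c$ is small. On the other hand, $d(X_1,X_2)$ changes by at least $c'u$ with probability at least $1/2$. Any estimator of this distance thus has mean error at least $c'u/8$.
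\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} E. Arias-Castro. Some theory for ordinal embedding. \emph{Bernoulli} 23, 2017.

\bibitem{BK} R. Beals and D. H. Krantz. Metrics and geodesics induced by order relations. \emph{Math. Z.} 101, 1967.

\bibitem{BBI} D. Burago, Y. Burago and S. Ivanov. \emph{A Course in Metric Geometry}. American Mathematical Society, 2001.

\bibitem{CA} E. Coda and E. Arias-Castro. Theoretical foundations of ordinal spherical multidimensional scaling. arXiv:2609.07852.

\bibitem{EJ} J. S. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994.

\bibitem{Fa} K. J. Falconer. On the Hausdorff dimensions of distance sets. \emph{Mathematika} 32, 1985.

\bibitem{FIKLN} C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas and H. Narayanan. Reconstruction and interpolation of manifolds I: the geometric Whitney problem. \emph{Found. Comput. Math.} 20, 2020.

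\bibitem{FILN} C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan. Reconstruction of a Riemannian manifold from noisy intrinsic distances. arXiv:1905.07182.

\bibitem{FMR} C. Fefferman, J. Marty and K. Ren. Recovering geodesic distances from noisy observations. arXiv:2511.13025.

\bibitem{GS} R. M. Gray and T. G. Stockham. Dithered quantizers. \emph{IEEE Trans. Inform. Theory} 39, 1993.

\bibitem{HJM} H. Huang, P. Jiradilok and E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.

\bibitem{KL} M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. \emph{Proceedings of COLT}, 2014.

\bibitem{Kr} J. B. Kruskal. Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. \emph{Psychometrika} 29, 1964.

\bibitem{LG} T. Le Gouic. Recovering metric from full ordinal information. arXiv preprint, 2015.

\bibitem{Sh62} R. N. Shepard. The analysis of proximities: multidimensional scaling with an unknown distance function, I and II. \emph{Psychometrika} 27, 1962.

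\bibitem{Sh66} R. N. Shepard. Metric structures in ordinal data. \emph{J. Math. Psychology} 3, 1966.

\bibitem{So} C. D. Sogge. \emph{Fourier Integrals in Classical Analysis}. Cambridge University Press, 1993.

\bibitem{St} E. M. Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

\end{thebibliography}

\end{document}
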